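# Safe Spectral Correction of the Global Minimum Variance Portfolio for Spiked and General Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spectral correction is meant to improve on the sample minimum variance portfolio. We ask when it is guaranteed to do no harm, and call it *safe* in that case. Returns are Gaussian, and the ratio of dimension to sample size tends to $J\in(0,1)$. In the spiked model with both large and small spikes, restoring the true eigenvalues can multiply the variance of the sample portfolio by $1+J^2/(1-J)$, and by no more. We determine when the two regularization parameters of Li and Huang repair this, and show that the only safe correction of the outliers is the true eigenvalue divided by $1-J$. For arbitrary covariance matrices we construct an explicit path of precision estimators from the rescaled sample inverse to a smoothed Ledoit–Wolf estimator. Exactly the first half of this path is safe.

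## 1. Introduction

In the theory of Markowitz [1], the global minimum variance portfolio (GMVP) depends only on the covariance matrix of the returns. Suppose that we observe $n+1$ independent $N(\mu,\Sigma)$ returns on $M$ assets, with sample covariance matrix $S$ (divisor $n$). Put $e=\mathbf 1_M/\sqrt M$. An estimator $C$ of $\Sigma^{-1}$ gives the weights and out-of-sample variance
$$
w_C=\frac{C\mathbf 1_M}{\mathbf 1_M^TC\mathbf 1_M},\qquad \sigma^2(C)=\frac{Y}{MX^2},\qquad X=e^TCe,\quad Y=e^TC\Sigma Ce .
$$
The least possible variance is $1/(MZ)$, where $Z=e^T\Sigma^{-1}e$. When $M/n\to J\in(0,1)$, the sample portfolio $C=S^{-1}$ exceeds it by the factor $1/(1-J)$, whatever $\Sigma$ is.

Two kinds of remedy have been studied. The first is tuned to the vector in the constraint. It includes the dominating weight-shrinkage estimators [2, 3], the optimization of one parameter per spike [4] and, in regression, the optimal spectral filters of [5]. The second produces one covariance estimate for all users. Nonlinear shrinkage [6, 7, 8] is of this kind, and its portfolio optimality [7] concerns a vector with a rotation-invariant distribution. For spiked models, optimal shrinkers under matrix losses are given in [9]. Donoho and Ghorbani [10] obtain the best worst-case guarantee relative to the oracle portfolio when all spikes are large.

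Li and Huang [11], following [12], use a spiked model that also contains small spikes. They restore the population eigenvalues and regularize the two groups of spikes separately. The resulting portfolio, SCRGMVP, beats the sample portfolio in their experiments. We ask whether it must. Define the relative risk
$$
R_n(C)=\sigma^2(C)/\sigma^2(S^{-1}),
$$
and call a method **safe** on a class of models if $R_n\le 1+o_P(1)$ along every sequence in the class. Our classes are closed under rotations, so every result remains true when $e$ is any other deterministic unit vector, such as a return forecast.

We answer the question completely in the spiked model, where even the Ledoit–Wolf correction turns out to be unsafe. We then give a data-driven estimator that does not use $e$ and is safe for every $\Sigma$, with no assumption on the spectrum. It is strictly better than $S^{-1}$ in every direction when the condition number is bounded. To our knowledge, no such guarantee was known for nonlinear shrinkage. The nearest analogue is domination under matrix quadratic loss for a normal mean matrix [13].

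Section 2 defines the estimators and Section 3 states the results. Section 4 gives a numerical comparison, and Section 5 concludes. Proofs are in the appendices.

## 2. Spectral Corrections under Spiked and General Models

Write $S=\sum_i s_iu_iu_i^T$ with $s_1\ge\dots\ge s_M$. After scaling the noise level to one, the spiked model of [11] is
$$
\Sigma=I+\sum_{j\in\mathbb I}\lambda_jv_jv_j^T,\qquad \ell_j=1+\lambda_j, \tag{2.1}
$$
with orthonormal $v_j$, $r_1$ positive spikes $\lambda_j$ and $r_2$ negative ones. For $j\in\mathbb I$, let $u_j$ be the sample eigenvector of the same rank as $v_j$. An *outlier correction* is a matrix
$$
C(f)=I+\sum_{j\in\mathbb I}(f_j-1)u_ju_j^T. \tag{2.2}
$$
Plain spectral correction takes $f_j=1/\ell_j$. SCRGMVP takes $f_j=1/(1+\gamma_1\lambda_j)$ for positive spikes and $f_j=1/(1+\gamma_2\lambda_j)$ for negative spikes, and minimizes the limiting variance over $\gamma_1,\gamma_2>0$.

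For general $\Sigma$ we correct the whole spectrum. Fix a smoothing angle $\alpha\in(0,\pi]$ and put $\omega=\exp(\mathrm i\alpha)$. Let
$$
G(\zeta)=(S-\zeta I)^{-1},\qquad \beta(\zeta)=1-\tfrac1n\operatorname{tr}SG(\zeta),\qquad J_n=M/n .
$$
For real $\kappa$, define
$$
C_\kappa=(1-J_n)^2S^{-1}+\frac{2\kappa}{n}\sum_{j=1}^M\operatorname{Re}\big[\beta(\omega s_j)\,G(\omega s_j)\big]. \tag{2.3}
$$
To describe its eigenvalues, set $A(x,y)=x/(x-\omega y)$ and
$$
\psi(x)=\frac1n\sum_j\operatorname{Re}A(x,s_j),\qquad
\Phi(x)=\frac2{n^2}\sum_{i,j}\operatorname{Re}\big[A(x,s_j)(1-A(s_i,s_j))\big]-\psi(x)^2 .
$$
Since $\beta(\omega s_j)=1-J_n+n^{-1}\sum_i(1-A(s_i,s_j))$, we have $C_\kappa=c_\kappa(S)$ with
$$
x\,c_\kappa(x)=(1-\kappa)(1-J_n)^2+\kappa\big[(1-J_n+\psi(x))^2+\Phi(x)\big]. \tag{2.4}
$$
At $\kappa=1$ this has the form of quadratic-inverse shrinkage [8], with $\Phi$ in place of a squared kernel density estimate.

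## 3. Consistent Estimator of the Relative Risk and Safe Parameters

**Assumption 3.1.** $M,n\to\infty$ and $M/n\to J\in(0,1)$.

**Assumption 3.2.** $\Sigma$ has the form (2.1). The spikes are fixed and distinct, and each lies in $(-1,-\sqrt J)\cup(\sqrt J,\infty)$. Moreover $(e^Tv_j)^2\to b_j$. We put $b_0=1-\sum_jb_j$.

These are the conditions of [11], with convergent overlaps. Under them $R_n(C(f))$ has a limit $R(f)\in(0,\infty]$ in probability, given in (A.1).

**Theorem 1.** *Under Assumptions 3.1 and 3.2, plain spectral correction satisfies*
$$
R\le 1+\frac{J^2}{1-J}.
$$
*Equality holds for the single spike $\lambda=-(1+J)/2$ with $b=1$. If $r_2=0$, then $R\le1$.*

The harm is thus caused by the small spikes, and it is unbounded as $J\to1$.

**Theorem 2.** *Under Assumptions 3.1 and 3.2, the correction*
$$
f_j^\circ=\frac{1-J}{\ell_j}
$$
*satisfies $R(f^\circ)\le1$. Suppose that $r_1,r_2\ge1$ and*
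$$
b_0=0,\qquad b_j>0\ \ (j\in\mathbb I),\qquad \sum_{j\in\mathbb I}b_j/\lambda_j=0. \tag{3.1}
$$
*Then $R(f^\circ)=1$, and $R(f)>1$ for every $f\ne f^\circ$.*

Overlaps satisfying (3.1) exist for every set of spikes with both signs. Hence $f^\circ$ is the only safe choice that depends on such spikes alone. It raises each spiked eigenvalue to $\ell_j/(1-J)$. It can be implemented from data: $\ell_j$ is consistently estimated by a root of $\ell^2-(s_j+1-J)\ell+s_j=0$, the larger root for a positive spike and the smaller for a negative one.

**Theorem 3.** *Fix $J$, $r_1$ and $r_2$. SCRGMVP satisfies $\inf_{\gamma_1,\gamma_2}R\le1$ in all models of Assumption 3.2 if and only if either $r_2=0$, or $r_2=1$ and $r_1\le1$.*

Under (3.1), no outlier correction beats the sample portfolio, however it is tuned. A strict improvement in all directions must therefore use the bulk of the spectrum. We now drop Assumption 3.2. With $X=e^TC_\kappa e$, define the observable quantities
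$$
P=(1-J_n)^2e^TS^{-1}e,\qquad
B=2\kappa\,e^TS^{-1}\big[\Phi(S)+(1-2\kappa)\psi(S)^2\big]e .
$$

**Theorem 4.** *Under Assumption 3.1, for fixed $\alpha$ and $\kappa$, and uniformly over all positive definite $\Sigma$,*
$$
X^2\big(1-R_n(C_\kappa)\big)=PB+(X-P)^2+O_P(n^{-1/2})\,Z^2. \tag{3.2}
$$

**Theorem 5.** *Let Assumption 3.1 hold and fix $\alpha\in(0,\pi]$. The estimator $C_\kappa$ is safe on the class of all positive definite matrices if and only if $0\le\kappa\le\frac12$. More precisely:*

1. *If $0<\kappa\le\frac12$, then $C_\kappa$ is positive definite and $B>0$ for every invertible $S$. Uniformly in $\Sigma$,*
$$
R_n(C_\kappa)\le\frac{P}{P+B}+O_P(n^{-1/2}).
$$
*If the condition number of $\Sigma$ is bounded, then $\Pr(R_n\le1-c)\to1$ for some $c>0$.*
2. *If $\kappa\notin[0,\frac12]$, there are a sequence $\Sigma$ with bounded condition number and a constant $c>0$ such that $\Pr(R_n\ge1+c)\to1$.*

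The last theorem identifies the two ends of the path. Suppose that the spectrum of $\Sigma$ stays in a compact subset of $(0,\infty)$ and that its empirical distribution converges. By [14], the empirical spectral distribution of $S$ converges almost surely to a law with a continuous density $\rho$, compactly supported in $(0,\infty)$. Its Stieltjes transform $m(z)=\int\rho(y)(y-z)^{-1}dy$ extends continuously from the upper half-plane to $(0,\infty)$.

**Theorem 6.** *In this setting, almost surely and locally uniformly in $x>0$,*
$$
\lim_{\alpha\downarrow0}\lim_{n\to\infty}c_\kappa(x)=(1-\kappa)\frac{(1-J)^2}{x}+\kappa\,\frac{|1-J-Jx\,m(x)|^2}{x}.
$$

The last fraction is the reciprocal of the optimal nonlinear shrinker of [6, 7]. For small $\alpha$, the safe estimator $C_{1/2}$ is therefore close to the average of the rescaled sample precision matrix and the Ledoit–Wolf precision matrix.

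## 4. Numerical Comparison

The values below are evaluations of the limiting formulas, not simulations. Take $J=1/2$, spikes $(2,-4/5)$ and overlaps $(5/7,2/7)$, so that (3.1) holds.

| Method | Eigenvalue assigned to a spike | Limit of $R_n$ |
|---|---|---|
| Equal weights | $1$ | 1.833 |
| Sample outliers kept, bulk set to one | $\ell(1+J/\lambda)$ | 1.728 |
| Plain spectral correction | $\ell$ | 1.135 |
| Nonlinear shrinkage [7, 9] | $1+(\lambda^2-J)/(\lambda+J)$ | 1.125 |
| $f^\circ$, here equal to the optimal SCRGMVP | $\ell/(1-J)$ | 1 |
| $C_{1/2}$ with $\alpha\downarrow0$ | whole spectrum corrected | 0.870 |

For the last row, the function $g$ in (B.2) tends to $(x+1-J)/(2x)$ on the bulk and to $1/\ell_j$ at the outliers. This gives $Y\approx0.7434$, while $X=27/32$ and $P=5/6$. In this model nonlinear shrinkage raises the variance by 12.5%, and going halfway lowers it by 13%.

Safety has a price in favourable models. For $\Sigma=I$ and $J=1/2$, nonlinear shrinkage has relative risk $1/2$, and the halfway estimator has $5/9$.

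## 5. Conclusion

When small spikes are present, spectral correction can do worse than no correction, even with optimally tuned regularization. Dividing the true spikes by $1-J$ is the unique safe repair of the outliers. Without the spiked structure, the path (2.3) toward nonlinear shrinkage is safe exactly up to its midpoint. The results are asymptotic and assume Gaussian returns with $J<1$. We do not claim that $C_{1/2}$ is the best of all safe estimators.

## Appendix A. Proofs of Theorems 1–3

Let $a_j=(\lambda_j^2-J)/(\lambda_j(\lambda_j+J))\in(0,1)$. We use the standard fact that $(y^Tu_j)^2-a_j(y^Tv_j)^2\to0$ in probability for deterministic unit vectors $y$; see [15] and [11, Theorem 4]. Put $x_j=1+a_j(f_j-1)$. By polarization, for $C=C(f)$,
$$
e^TCe\to b_0+\sum_jb_jx_j,\qquad \|Ce\|^2\to b_0+\sum_jb_j(1-a_j+a_jf_j^2),\qquad (v_j^TCe)^2\to b_jx_j^2 .
$$
Set $\ell_0=X_0=Y_0=1$, and for $j\in\mathbb I$ set
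$$
X_j=\ell_jx_j,\qquad Y_j=\ell_j(1-a_j+a_jf_j^2+\lambda_jx_j^2)=X_j^2+\frac{J(X_j-\ell_j)^2}{\lambda_j^2-J}.
$$
The last equality uses $(1-a_j)/(\ell_ja_j)=J/(\lambda_j^2-J)$. Let $\langle\cdot\rangle$ denote the average over $j\in\{0\}\cup\mathbb I$ with probabilities $p_j\propto b_j/\ell_j$. Since $MZ\sigma^2(S^{-1})\to1/(1-J)$ (see Appendix B),
$$
R(f)=(1-J)\langle Y\rangle/\langle X\rangle^2. \tag{A.1}
$$

**Proof of Theorem 1.** For $f_j=1/\ell_j$ we have $X_j=1+h_j$ with $h_j=J\ell_j/(\lambda_j+J)$, and
$$
Y_j-X_j^2=\frac{J(\lambda_j^2-J)}{(\lambda_j+J)^2}=\frac{J-h_j^2}{1-J}.
$$
Hence $|h_j|<\sqrt J$ and $(1-J)Y_j=2X_j-JX_j^2-(1-J)$. For $j=0$ this relation holds with $\le$. By Jensen's inequality, with $t=1/\langle X\rangle$,
$$
R\le 2t-(1-J)t^2-J\le\frac1{1-J}-J=1+\frac{J^2}{1-J}.
$$
The stated single spike has $h=-J$, which gives equality in both steps. If $r_2=0$, then $0<t\le1$, and the quadratic is at most its value $1$ at $t=1$. ∎

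**Proof of Theorem 2.** Put $\Delta_j=Y_j-2X_j+1-J$. Then $\Delta_0=-J$. For $j\in\mathbb I$, expanding the square gives
$$
\Delta_j=\frac{\delta_j^2}{1-J/\lambda_j^2},\qquad \delta_j=X_j-1-\frac J{\lambda_j}=a_j\ell_j(f_j-f_j^\circ).
$$
By (A.1),
$$
\langle X\rangle^2(R-1)=(1-J)\langle\Delta\rangle-\big(\langle X\rangle-1+J\big)^2. \tag{A.2}
$$
At $f=f^\circ$ we have $\langle X\rangle>0$ and $\langle\Delta\rangle\le0$, so $R\le1$.

Now assume (3.1). Since $(1+1/\lambda_j)/\ell_j=1/\lambda_j$, we have $\langle1/\lambda\rangle=-1$, and so $\langle X\rangle=1-J+\langle\delta\rangle$. Let $\nu=\langle\lambda^{-2}\rangle-1$. This is the variance of $1/\lambda$, so it is positive. By the Cauchy–Schwarz inequality,
$$
\langle\delta\rangle^2\le\langle\Delta\rangle\langle1-J/\lambda^2\rangle=(1-J-J\nu)\langle\Delta\rangle .
$$
Thus (A.2) gives $R(f^\circ)=1$ and
$$
R(f)-1\ge\frac{J\nu\langle\Delta\rangle}{(1+\langle\Delta\rangle^{1/2})^2}. \tag{A.3}
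$$
The right side is bounded away from zero outside any neighbourhood of $f^\circ$. ∎

**Proof of Theorem 3.** If $r_2=0$, take $\gamma_1=1$ and apply Theorem 1. The equation $1/(1+\gamma\lambda_j)=f_j^\circ$ has the unique solution
$$
\gamma=\frac{1+J/\lambda_j}{1-J}>0 .
$$
So $f^\circ$ is attainable when $r_1,r_2\le1$. Distinct spikes require distinct values of $\gamma$. If $r_1\ge2$ and $r_2\ge1$, the two-parameter family therefore stays away from $f^\circ$, and (A.3) gives $\inf R>1$ under (3.1).

It remains to treat $r_2\ge2$. Fix $p\in(J,1)$. Choose the overlaps so that the spike $\lambda_*=-(1+J)/2$ has probability $1-p$ and the spike $\lambda_\varepsilon=-1+\varepsilon$ has probability $p$. All other overlaps are zero. It suffices to prove that $\limsup\langle X\rangle^2/\langle Y\rangle<1-J$ whenever $\varepsilon\to0$ and $\gamma_2\to\gamma\in[0,\infty]$.

Suppose $\gamma\ne1$. Then $f_\varepsilon$ stays bounded, so $X_\varepsilon\to0$. Also $Y_*\ge X_*^2$, and $Y_*$ is bounded away from zero. The upper limit is therefore at most $1-p<1-J$.

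Suppose $\gamma=1$. We use $\langle X\rangle^2/\langle Y\rangle\le\langle X^2/Y\rangle$ and
$$
\frac{Y_j}{X_j^2}=1+\frac{J\gamma_2^2(\lambda_j^2-J)}{(\lambda_j+J+\gamma_2J\ell_j)^2}.
$$
This ratio tends to $1/(1-J)$ for $\lambda_\varepsilon$, and to the larger value $1+J/(1-J)^2$ for $\lambda_*$. The upper limit is again below $1-J$. ∎

## Appendix B. Proof of Theorem 4

Write $S=\Sigma^{1/2}V\Sigma^{1/2}$ with $V=HH^T/n$, where $H$ is an $M\times n$ standard Gaussian matrix. For large $n$, each fixed moment of $\|V\|$ and $\|V^{-1}\|$ is bounded [16, Propositions 10.1, 10.3 and 10.4]. For some $L=L(J)$, the event $\mathcal E=\{L^{-1}I\preceq V\preceq LI\}$ has probability tending to one. Below, $K$ denotes constants that do not depend on $\Sigma$ or $n$.

**Step 1: deterministic arguments.** Let $\Omega=\{0\}\cup\{\zeta:|\arg\zeta|\ge\alpha/2\}$ and
$$
\Theta(\zeta,\zeta')=Z^{-1}e^TG(\zeta)\big[\beta(\zeta)\beta(\zeta')\Sigma-S\big]G(\zeta')e .
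$$
We claim that
$$
\sup_{\zeta,\zeta'\in\Omega}\mathbb E|\Theta(\zeta,\zeta')|\le Kn^{-1/2}. \tag{B.1}
$$
This is the identity behind generalized cross-validation; compare [5, 17]. We prove it because we need it uniformly in $\Sigma$.

Let $v=\Sigma^{-1/2}e/\sqrt Z$, a unit vector. Put
$$
Q=(V-\zeta\Sigma^{-1})^{-1},\qquad \xi=Qv,\qquad \tau=n^{-1}\operatorname{tr}Q,
$$
and use primes for $\zeta'$. Then $\beta=1-n^{-1}\operatorname{tr}VQ$ and $\Theta=\beta\beta'\xi^T\xi'-\xi^TV\xi'$. Since $|1-t\zeta|\ge\sin(\alpha/2)$ for $t>0$,
$$
\|V^{1/2}QV^{1/2}\|=\|(I-\zeta V^{-1/2}\Sigma^{-1}V^{-1/2})^{-1}\|\le1/\sin(\alpha/2).
$$
Thus $|\beta|\le K$ and $\|Q\|\le K\|V^{-1}\|$.

We have $dQ=-Q(dV)Q$ and $\|dV\|\le2n^{-1/2}\|V\|^{1/2}\|dH\|_F$. So each of $\tau$, $\beta$, $\beta'$, $\xi^T\xi'$ and $\xi^TV\xi'$ has gradient bounded by $n^{-1/2}$ times a fixed polynomial in $\|V\|$ and $\|V^{-1}\|$. By the Gaussian Poincaré inequality their variances are $O(1/n)$. Their means are bounded.

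Let $h_a$ be the columns of $H$ and $\mathbf e_i$ the coordinate vectors. Then $\partial Q/\partial H_{ia}=-n^{-1}Q(\mathbf e_ih_a^T+h_a\mathbf e_i^T)Q$. Gaussian integration by parts in
$$
\xi^TV\xi'=\frac1n\sum_{i,a}H_{ia}\,\xi_i\,h_a^T\xi',\qquad \operatorname{tr}VQ=\frac1n\sum_{i,a}H_{ia}(Qh_a)_i
$$
gives
$$
\mathbb E[(1+\tau)\xi^TV\xi']=\mathbb E[\beta'\xi^T\xi']-\tfrac1n\mathbb E[\xi^T(Q+Q')V\xi'],
$$
$$
\mathbb E[(1+\tau)\beta]=1+n^{-2}\,\mathbb E\operatorname{tr}QVQ .
$$
Factor the expectations of products, at a cost $O(1/n)$, and multiply the first identity by $\mathbb E\beta$. The second identity then yields
$$
\mathbb E\,\xi^TV\xi'=\mathbb E\beta\;\mathbb E\beta'\;\mathbb E\,\xi^T\xi'+O(1/n).
$$
Together with the variance bounds, this proves (B.1).

**Step 2: random arguments.** Let $d_j$ be the $j$-th largest eigenvalue of $\Sigma$. On $\mathcal E$ we have $s_j/d_j\in[L^{-1},L]$. Let $\mathcal U\subset\Omega$ be a fixed compact neighbourhood of the segments $\omega^{\pm1}[L^{-1},L]$. The function $\Theta$ is holomorphic in each variable, so on $\mathcal E$ the mean value property gives
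$$
|\Theta(\omega^{\pm1}s_i,\omega^{\pm1}s_j)|\le K\int_{\mathcal U}\int_{\mathcal U}|\Theta(d_iz,d_jz')|\,d^2z\,d^2z'
$$
for all choices of signs. By (B.1), the right side has expectation at most $Kn^{-1/2}$. The same argument applies when an argument of $\Theta$ is zero.

Define $g(x)=(1-J_n+2\kappa\psi(x))/x$, so that
$$
g(S)=(1-J_n)G(0)+\frac\kappa n\sum_j\big[G(\omega s_j)+G(\bar\omega s_j)\big].
$$
As $\beta(0)=1-J_n$, replacing each $G$ by $\beta G$ turns $g(S)$ into $C_\kappa$. The absolute values of the coefficients sum to at most $1+2|\kappa|$. Summing the bounds on $\Theta$ and applying Markov's inequality, we get
$$
Y=e^TSg(S)^2e+O_P(n^{-1/2})Z. \tag{B.2}
$$

**Step 3: the relative risk.** By (2.4),
$$
2xc_\kappa(x)-(xg(x))^2-(1-J_n)^2=2\kappa\big[\Phi(x)+(1-2\kappa)\psi(x)^2\big].
$$
Hence $e^TSg(S)^2e=2X-P-B$. This quantity is at most $KP$, because $\psi$ is bounded.

Since $nZ/e^TS^{-1}e\sim\chi^2_{n-M+1}$, we have $P/Z=1-J_n+O_P(n^{-1/2})$. The case $\kappa=0$ of (B.2) gives $M\sigma^2(S^{-1})=(1+O_P(n^{-1/2}))/P$. Therefore
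$$
X^2R_n=P(2X-P-B)+O_P(n^{-1/2})Z^2, \tag{B.3}
$$
which is (3.2). ∎

## Appendix C. Proof of Theorem 5

**Step 1: $\Phi$ is positive for every sample.** Put
$$
c=\cos\alpha,\qquad D(t)=\cosh t-c,\qquad T(t)=\frac{\sinh t}{D(t)},\qquad U(t)=\frac{\sin\alpha}{D(t)}.
$$
Then $A(x,y)=\frac12(1+T(t)+\mathrm iU(t))$ at $t=\log(x/y)$. Let $t_i=\log(x/s_i)$. Symmetrizing the definition of $\Phi$ in $i$ and $j$ gives $\Phi(x)=n^{-2}\sum_{i,j}k(t_i,t_j)$, where, with $d=t'-t$,
$$
4k(t,t')=\big[1-T(t)T(t')+T(d)(T(t)-T(t'))\big]+U(d)\big(U(t)+U(t')\big).
$$
Multiply by $D(t)D(t')D(d)$. By the addition formulas and $t+d-t'=0$, the square bracket becomes
$$
1-c^3-c(1-c)(\cosh t+\cosh t'+\cosh d).
$$
The other term becomes $(1-c^2)(D(t)+D(t'))$. Now substitute
$$
\cosh t+\cosh t'=1+\cosh d+4\cosh\tfrac d2\,\sinh\tfrac t2\,\sinh\tfrac{t'}2 .
$$
The result is
$$
k(t,t')=\frac{1-c}{D(t)D(t')}\left[\frac{1-c}4+\frac{1-c^2}{2D(d)}+\sinh\tfrac t2\,\sinh\tfrac{t'}2\;\frac{\cosh(d/2)}{D(d)}\right]. \tag{C.1}
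$$
The first two terms are nonnegative. The third changes sign, but it is a positive semidefinite kernel. Indeed,
$$
\frac{\cosh(d/2)}{D(d)}=\frac12\sum_{l\ge0}\cos^{2l}(\alpha/2)\operatorname{sech}^{2l+1}(d/2),
$$
and $\operatorname{sech}$ is a characteristic function. Consequently
$$
\Phi(x)\ge\Big(\frac{1-c}{2n}\sum_j\frac1{D(t_j)}\Big)^2>0. \tag{C.2}
$$

**Step 2: part 1.** For $0<\kappa\le\frac12$, (C.2) gives $B>0$. With (2.4) it also gives $C_\kappa\succeq\frac12(1-J_n)^2S^{-1}$, so $X\ge P/2$. Divide (B.3) by $X^2$ and use $(2X-P-B)/X^2\le1/(P+B)$ to obtain the stated bound.

If the condition number of $\Sigma$ is bounded, then all $|\log(s_i/s_j)|$ are bounded on $\mathcal E$. By (C.2), $\min_i\Phi(s_i)$ is then bounded away from zero, and so is $B/P$. The case $\kappa=0$ is the sample portfolio itself.

**Step 3: part 2.** Split $\{1,\dots,M\}$ into $N$ consecutive blocks of size $M/N+O(1)$. Let $\Sigma$ be diagonal with entries $q^{-2l}$ on block $l$, where $q$ is large. Take
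$$
e=\Sigma^{1/2}v,\qquad v=\sqrt\varepsilon\,\mathbf e_1+\sqrt{1-\varepsilon}\,\mathbf e_M,
$$
so that $Z=1$. Rotating the model and rescaling $e$ turn this vector into $\mathbf 1_M/\sqrt M$ without changing $R_n$. We work on $\mathcal E$ and write $\eta$ for any error of size $O(1/N+1/q)+o_P(1)$, with constants depending only on $J,\alpha,\kappa$.

The function $A$ is bounded. For $i,j$ in different blocks, $A(s_i,s_j)=\mathbb 1\{s_i>s_j\}+O(q^{-2})$. Hence $\psi(s_i)=J+\eta$ on the first block, $\psi(s_i)=\eta$ on the last, and $|\psi(s_i)|\le J+\eta$ everywhere.

For eigenvalues $x,y,z$ from three different blocks, the symmetrized summand of $\Phi(x)$ equals, up to $O(q^{-2})$,
$$
\mathbb 1\{x>z>y\}+\mathbb 1\{x>y>z\}-\mathbb 1\{x>y,\ x>z\}=0 .
$$
The remaining pairs $(y,z)$ form a fraction $O(1/N)$. So $\Phi(s_i)=\eta$ uniformly in $i$.

Let $\pi_i=(u_i^Te)^2/s_i$, whose sum is $v^TV^{-1}v\le L$. For $l<N$ and $\theta=q^{-2l-1}$,
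$$
\sum_i\pi_i\frac{s_i}{s_i+\theta}=v^T(V+\theta\Sigma^{-1})^{-1}v .
$$
The entries of $\theta\Sigma^{-1}$ are at most $1/q$ on the first $l$ blocks and at least $q$ on the others. Let $V_l$ be the principal submatrix of $V$ on the first $l$ blocks. Block inversion shows that the $\pi$-mass of these blocks is
$$
\varepsilon(V_l^{-1})_{11}+O(1/q)=\frac{\varepsilon}{1-Jl/N}+\eta .
$$
So the first block has mass at least $\varepsilon+\eta$, and the first $N-1$ blocks together have mass at most $\varepsilon/(1-J)+\eta$.

For $\kappa\notin[0,\frac12]$ we have $\kappa(2\kappa-1)>0$. By (2.4) and the definition of $B$,
$$
P=1-J+\eta,\qquad |X-P|\le\frac{|\kappa|\varepsilon}{1-J}+\eta,\qquad B\le-2\kappa(2\kappa-1)J^2\varepsilon+\eta .
$$
Theorem 4 now gives
$$
X^2(R_n-1)\ge2\kappa(2\kappa-1)(1-J)J^2\varepsilon-\frac{\kappa^2\varepsilon^2}{(1-J)^2}+\eta .
$$
Fix $\varepsilon$ small, and then $N$ and $q$ large. With probability tending to one, the right side exceeds a positive constant and $X$ is bounded. The condition number $q^{2N-2}$ does not depend on $n$. ∎

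## Appendix D. Proof of Theorem 6

As $n\to\infty$, $\psi(x)\to-J\operatorname{Re}[\omega x\,m(\omega x)]$. This tends to $-Jx\operatorname{Re}m(x)$ as $\alpha\downarrow0$.

Let $\varrho(w)=\exp(w)\rho(\exp w)$, which is continuous with compact support. As $n\to\infty$,
$$
\Phi(x)\to J^2\iint\alpha^2k(\alpha p,\alpha p')\,\varrho(\log x-\alpha p)\,\varrho(\log x-\alpha p')\,dp\,dp' .
$$
By (C.1), as $\alpha\downarrow0$,
$$
\alpha^2k(\alpha p,\alpha p')\to\frac{2+pp'}{(1+p^2)(1+p'^2)(1+(p-p')^2)} .
$$
We have $D(\alpha p)\ge2\alpha^2(1+p^2)/\pi^2$, so the first term of (C.1) contributes $O(\alpha^2)$ to the integral. On the support of the integrand, $\alpha p$ and $\alpha p'$ are bounded. The other two terms are therefore dominated by a constant times the last fraction with $|pp'|$ in place of $pp'$. This bound is integrable by Young's inequality.

The Fourier transforms of $1/(1+p^2)$ and $p/(1+p^2)$ both have modulus $\pi\exp(-|\xi|)$. By Plancherel's theorem the limiting kernel integrates to $2\pi^2/3+\pi^2/3=\pi^2$. Hence
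$$
\Phi(x)\to(\pi Jx\rho(x))^2=(Jx\operatorname{Im}m(x))^2 .
$$
All these limits are locally uniform in $x$. Substitution in (2.4) proves the theorem. ∎
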